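# Sharp growth exponents for a priori bounds and noise-free divergence of the Adam optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error analyses of the Adam optimizer for strongly convex stochastic optimization problems (SOPs) require the iterates to stay bounded. Dereich, Do, and Jentzen (2026) proved pathwise bounds for square-summable learning rates when the curvature and the gradient noise grow at most like $\|\theta\|^{\tau_1}$ and $\|\theta\|^{\tau_2}$, where $3\tau_1+4\tau_2+\tau_1^2+2\tau_1\tau_2<2$. We determine how far this condition can be relaxed. In dimension at least three the exact condition is $\tau_1\le2$ and $\tau_2<1$. For the learning rates $\gamma n^{-a}$ it is $\tau_1(1-a)<1$ and $\tau_2<1$. The obstruction to larger $\tau_1$ does not involve noise. For each $\tau_1>1$ we construct a single smooth strongly convex function on $\mathbb R^4$ on which full-batch Adam escapes to infinity from an open set of initial values, for all $\beta_1^2<\beta_2<1$, all $\varepsilon,\gamma>0$, and all $0<a<1-1/\tau_1$.

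**Contents**

1. Introduction
2. A priori bounds for Adam below the critical exponents
3. Divergence of Adam at and above the critical exponents
4. Divergence of Adam from random initial values

## 1 Introduction

Deep neural networks are mostly trained with adaptive variants of stochastic gradient descent, above all with the Adam optimizer of Kingma and Ba [11]. Its theory is incomplete even for strongly convex SOPs, where the error estimates in [3, 5] apply only once the iterates are known to be bounded.

Dereich, Do, and Jentzen [2] supplied such a priori bounds. Their most general result, [2, Proposition 2.3], lets the curvature of the loss grow like $\|\theta\|^{\tau_1}$ and the gradient noise like $\|\theta\|^{\tau_2}$, provided that
$$3\tau_1+4\tau_2+\tau_1^2+2\tau_1\tau_2<2. \tag{1}$$
This forces $\tau_1<0.57$ and $\tau_2<1/2$. For $\tau_1>0$ the learning rates must also be square-summable.

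It is not evident that $\tau_1$ has to be restricted at all, because the length of an Adam step is bounded by a multiple of the learning rate however large the gradient is. We show that a restriction is necessary, and we identify it.

### 1.1 Main result: The exact range of growth exponents

The *hyperparameters* are numbers $\beta_1\in[0,1)$, $\beta_2\in(\beta_1^2,1)$, $\varepsilon>0$ and a non-increasing sequence $(\gamma_n)_{n\in\mathbb N}\subseteq(0,\infty)$. We write $T_n=\sum_{k=1}^n\gamma_k$. Given $\Theta_0\in\mathbb R^d$ and inputs $g_1,g_2,\ldots\in\mathbb R^d$, Adam is the coordinatewise recursion with $m_0=v_0=0$ and
$$\begin{gathered}m_n=\beta_1m_{n-1}+(1-\beta_1)g_n,\qquad v_n=\beta_2v_{n-1}+(1-\beta_2)g_n^2,\\ u_n=\frac{m_n/(1-\beta_1^n)}{\varepsilon+\sqrt{v_n/(1-\beta_2^n)}},\qquad \Theta_n=\Theta_{n-1}-\gamma_nu_n.\end{gathered}\tag{2}$$
For a loss $\mathbb L$, a batch size $M$, and data $X_{n,j}$, the inputs are
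$$g_n=\frac1M\sum_{j=1}^M\nabla_\theta\mathbb L(\Theta_{n-1},X_{n,j}).\tag{3}$$
*Full-batch Adam for $f$* is the case $g_n=\nabla f(\Theta_{n-1})$.

We use the problem class of [2, Proposition 2.3]. For $\tau_1,\tau_2\ge0$ let $\mathcal C_d(\tau_1,\tau_2)$ consist of the pairs $(\mathbb L,K)$ in which $K$ is a non-empty compact convex subset of an open set $O$ in a Euclidean space, $\mathbb L\in C^1(\mathbb R^d\times O,\mathbb R)$, and there are $\kappa,\mathcal K>0$ such that for all $\theta,\vartheta\in\mathbb R^d$, $x\in K$,
$$\begin{aligned}(\theta-\vartheta)\cdot\big(\nabla_\theta\mathbb L(\theta,x)-\nabla_\theta\mathbb L(\vartheta,x)\big)&\ge\kappa\|\theta-\vartheta\|^2,\\ \|\nabla_\theta\mathbb L(\theta,x)-\nabla_\theta\mathbb L(\vartheta,x)\|&\le\mathcal K\|\theta-\vartheta\|(1+\|\theta\|^{\tau_1}+\|\vartheta\|^{\tau_1}),\\ \|\nabla_x\mathbb L(\theta,x)-\nabla_x\mathbb L(\vartheta,x)\|&\le\mathcal K\|\theta-\vartheta\|(1+\|\theta\|^{\tau_2}+\|\vartheta\|^{\tau_2}).\end{aligned}\tag{4}$$
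These classes increase with $\tau_1$ and $\tau_2$. As in [2], the bounds are pathwise, so the data are arbitrary points of $K$.

**Theorem 1.1.** *Let $d\ge3$, $\tau_1,\tau_2\ge0$, $\beta_1\in[0,1)$, $\beta_2\in(\beta_1^2,1)$, $\varepsilon,\gamma>0$, $a\in(0,1]$, and $\gamma_n=\gamma n^{-a}$. The following statements about (2)–(3) are equivalent.*

1. *For every $(\mathbb L,K)\in\mathcal C_d(\tau_1,\tau_2)$ and $R>0$ there is $c<\infty$ such that $\sup_n\|\Theta_n\|\le c$ for all batch sizes, all data in $K$, and all $\|\Theta_0\|\le R$.*
2. *For every $(\mathbb L,K)\in\mathcal C_d(\tau_1,\tau_2)$, every trajectory with data in $K$ is bounded.*
3. *The exponents satisfy*
$$\tau_1(1-a)<1\qquad\text{and}\qquad\tau_2<1.\tag{5}$$

*If $d\ge4$ and $\tau_1(1-a)\ge1$, then the class contains a smooth loss that does not depend on the data and for which $\liminf_n n^{a-1}\|\Theta_n\|>0$ on a non-empty open set of initial values.*

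For the learning rates of [2, Proposition 2.3] we obtain the optimal replacement for (1).

**Corollary 1.2.** *Let $d,\tau_1,\tau_2,\beta_1,\beta_2,\varepsilon$ be as in Theorem 1.1. Statement 1 there holds for all non-increasing square-summable learning rates if and only if $\tau_1\le2$ and $\tau_2<1$.*

Both results follow from Corollary 2.3 and Propositions 3.2 and 3.6, which cover more general learning rates.

We note three limitations. Our bounds are for fixed $\beta_1,\beta_2$, whereas [2, Corollary 2.7] is uniform as $\beta_2\to1$ when $\tau_1=0$ and $\tau_2<1/2$. Our example for $\tau_2\ge1$ uses a prescribed data sequence. For $d\le2$ we prove only that (5) is sufficient.

### 1.2 Divergence without gradient noise

In Theorem 1.1 the loss may depend on the hyperparameters. Strictly above the critical exponent, one function serves for all of them.

**Theorem 1.3.** *For every $\tau>1$ there is a strongly convex $F\in C^\infty(\mathbb R^4,\mathbb R)$ with $\sup_\theta(1+\|\theta\|)^{-\tau}\|\nabla^2F(\theta)\|<\infty$ and the following property. For all $\beta_1\in[0,1)$, $\beta_2\in(\beta_1^2,1)$, $\varepsilon,\gamma>0$, and $a\in(0,1-1/\tau)$, there is a non-empty open set of initial values from which full-batch Adam for $F$ with $\gamma_n=\gamma n^{-a}$ satisfies $\liminf_n n^{a-1}\|\Theta_n\|>0$.*

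The order $n^{1-a}$ is the largest that the step lengths permit. The open set depends on the hyperparameters and may be small. If no bound on the Hessian is imposed, divergence can be made typical for every non-summable schedule.

**Theorem 1.4.** *Let the hyperparameters satisfy $\beta_1\le\beta_2$ and $T_n\to\infty$, let $\delta\in(0,1)$, and let $\Theta_0$ be a random vector in $\mathbb R^3$ with a Lebesgue density. Then there is a strongly convex $f\in C^\infty(\mathbb R^3,\mathbb R)$, whose gradient grows at most linearly, such that full-batch Adam for $f$ satisfies $\mathbb P(\liminf_n\|\Theta_n\|/T_n>0)\ge1-\delta$.*

Informally, the examples have a narrow valley along the direction $(1,1,1)$. On its three walls the gradient is nearly proportional to the three cyclic shifts of $(2,-1,-1)$. When Adam bounces from wall to wall, each coordinate receives the inputs $2,-1,-1,\ldots$. The normalization damps the large input more than the small ones, so all three coordinates increase and Adam climbs the valley.

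After $n$ steps the iterate is at a distance of order $T_n$, where the walls have slope of order $T_n$. The valley floor can be rounded off over a width of order $\gamma_n$ without affecting the trajectory. This requires curvature of order $T_n/\gamma_n\asymp T_n^{1/(1-a)}$, which explains (5).

### 1.3 Literature review

The closest work is [2]. Bounds for diagonal quadratic losses were obtained earlier in [4]. Ibragimov and Jentzen [8] prove convergence of bounded full-batch trajectories for Kurdyka–Łojasiewicz objectives with locally Lipschitz gradients. Theorem 1.3 shows that boundedness is not automatic there, even for smooth strongly convex objectives.

Under generalized smoothness, [9, 12] obtain guarantees with hyperparameters adapted to the horizon and the initial value. For finite sums with globally Lipschitz gradients, Zhang et al. [17] show that divergence is avoided by taking $\beta_2$ close to one after the problem is fixed. This remedy fails for the function in Theorem 1.3.

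The misdirection of Adam by skewed periodic gradients is due to Reddi, Kale, and Kumar [13]. Heilman and Mohanty [7] showed that the pattern $2,-1,-1$ produces it for all $\beta_1,\beta_2$, and the inequality $\nu>0$ in Lemma 3.1 is theirs. In those works the pattern comes from changing the loss at every step. We show that a fixed strongly convex function generates the pattern and sustains it stably, and we determine the least curvature growth with which it can do so.

Among the known noise-free counterexamples, Toint [14] treats Adam with a fixed step size on a non-convex function. Karimireddy et al. [10] treat sign descent on a non-smooth convex function. Goujaud, Taylor, and Dieuleveut [6] construct cycles of the heavy-ball method. Besançon and Le [1] use a smoothed maximum to make diagonal AdaGrad with a large step size diverge on a convex function on $\mathbb R^3$. We know of no earlier example in the literature in which full-batch Adam with vanishing learning rates is unbounded on a smooth strongly convex function.

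### 1.4 Structure of this article

Section 2 proves the a priori bounds and deduces an error estimate. Section 3 constructs the matching counterexamples and proves Theorem 1.1, Corollary 1.2, and Theorem 1.3. Section 4 proves Theorem 1.4.

## 2 A priori bounds for Adam below the critical exponents

The main result of this section is Proposition 2.2. It rests on Lemma 2.1, whose first inequality is standard (cf. [2, Lemma 2.2]) and whose second inequality compares Adam with sign descent, in the spirit of [16]. Subsection 2.2 applies it to strongly convex SOPs.

### 2.1 A priori bounds for general coercive objectives

**Lemma 2.1.** *Let $B=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$. For arbitrary inputs in (2), all $n,i$, and all $G\in\mathbb R^d$,*
$$|u_{n,i}|\le B,\qquad G\cdot u_n\ge\|G\|-d(1+B)E,\qquad\text{where }E=\varepsilon+\sum_{k=0}^{n-1}\beta_2^{k/2}\|g_{n-k}-G\|.\tag{6}$$

*Proof of Lemma 2.1.* The bias-corrected moments in coordinate $i$ are weighted means $\hat m=\sum_kw_kg_{n-k,i}$ and $\hat v=\sum_kw_k'g_{n-k,i}^2$, with $w_k\le\beta_1^k$ and $(1-\beta_2)\beta_2^k\le w'_k\le\beta_2^k$. The Cauchy–Schwarz inequality gives $\hat m^2\le\hat v\sum_kw_k^2/w_k'\le B^2\hat v$, which is the first claim.

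The triangle inequality in the weighted $\ell^1$ and $\ell^2$ norms gives $|\hat m-G_i|\le E$ and $\big|\varepsilon+\sqrt{\hat v}-|G_i|\big|\le E$. Since $(\varepsilon+\sqrt{\hat v})u_{n,i}=\hat m$, we obtain $\big||G_i|u_{n,i}-G_i\big|\le(1+B)E$. Hence $G_iu_{n,i}\ge|G_i|-(1+B)E$, and we sum over $i$. ∎

**Proposition 2.2.** *Let $p,\kappa,\mathcal K>0$, $\tau_1\ge0$, and $\tau_2\in[0,p)$. Let $f\in C^1(\mathbb R^d,\mathbb R)$ have bounded sublevel sets and satisfy*
$$\|\nabla f(\theta)\|\ge\kappa\|\theta\|^p-\mathcal K,\qquad\|\nabla f(\theta)-\nabla f(\vartheta)\|\le\mathcal K\|\theta-\vartheta\|(1+\|\theta\|^{\tau_1}+\|\vartheta\|^{\tau_1}).\tag{7}$$
*Call a trajectory of (2) admissible if for all $n$,*
$$\|g_n-\nabla f(\Theta_{n-1})\|\le\mathcal K(1+\|\Theta_{n-1}\|)^{\tau_2}.\tag{8}$$

1. *If $\tau_1<p$, there is $R_*$ such that every admissible trajectory satisfies $f(\Theta_n)\le f(\Theta_{n-1})$ whenever $\|\Theta_{n-1}\|\ge R_*$.*
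2. *If $\gamma_n(1+T_n)^{\tau_1-p}\to0$, then for each $R$ the admissible trajectories with $\|\Theta_0\|\le R$ are uniformly bounded.*

*Proof of Proposition 2.2.* Constants $C$ depend neither on $n$ nor on the trajectory. Put $R_n=1+\|\Theta_{n-1}\|$. For $0\le k<n$, Lemma 2.1 gives $\|\Theta_{n-1}-\Theta_{n-k-1}\|\le Ck\gamma_{n-k}$. Thus (7) and (8) imply
$$\|g_{n-k}-\nabla f(\Theta_{n-1})\|\le C(1+k)^{1+\tau_1+\tau_2}\big(R_n^{\tau_2}+\gamma_{n-k}R_n^{\tau_1}\big).$$
Let $\tilde\gamma_n=\sum_{k=0}^{n-1}(1+k)^{1+\tau_1+\tau_2}\beta_2^{k/2}\gamma_{n-k}\ge\gamma_n$. By (7) and by (6) with $G=\nabla f(\Theta_{n-1})$,
$$\begin{aligned}f(\Theta_n)-f(\Theta_{n-1})&\le-\gamma_nG\cdot u_n+C\gamma_n^2R_n^{\tau_1}\\&\le-\gamma_n\big[\kappa\|\Theta_{n-1}\|^p-CR_n^{\tau_2}-C\tilde\gamma_nR_n^{\tau_1}\big].\end{aligned}\tag{9}$$
Since $(\tilde\gamma_n)$ is bounded, item 1 follows.

For item 2 we claim that there are $N$ and $R_*$, depending on $R$, such that the bracket in (9) is non-negative whenever $n>N$ and $\|\Theta_{n-1}\|\ge R_*$. Only the case $\tau_1\ge p$ remains to be checked. The inequality $1+T_n\le(1+k\gamma_1)(1+T_{n-k})$ and dominated convergence give $\tilde\gamma_n(1+T_n)^{\tau_1-p}\to0$. As $R_n\le1+R+CT_n$, it follows that $\tilde\gamma_nR_n^{\tau_1-p}\to0$ uniformly over the trajectories considered. This proves the claim.

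Consequently each $\Theta_n$ either satisfies $f(\Theta_n)\le f(\Theta_{n-1})$ or lies in the ball of radius $\max\{R+CT_N,R_*+C\gamma_1\}$ about the origin. So $f(\Theta_n)$ never exceeds the maximum of $f$ on this ball. ∎

### 2.2 A priori bounds and error estimates for strongly convex SOPs

**Corollary 2.3.** *Let $d\in\mathbb N$, $\tau_2<1$, and $\gamma_n(1+T_n)^{\tau_1-1}\to0$. Then statement 1 of Theorem 1.1 holds for these learning rates.*

*Proof of Corollary 2.3.* Fix $\mathbf x\in K$. By (4), the function $f=\mathbb L(\cdot,\mathbf x)$ has bounded sublevel sets and satisfies (7) with $p=1$, after enlarging $\mathcal K$. For $x\in K$ let $\Delta=\mathbb L(\cdot,x)-f$. Integrating the last line of (4) along the segment from $\mathbf x$ to $x$ gives
$$|\Delta(\theta)-\Delta(\vartheta)|\le\mathcal K\operatorname{diam}(K)\|\theta-\vartheta\|(1+\|\theta\|^{\tau_2}+\|\vartheta\|^{\tau_2}).$$
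Hence $\|\nabla\Delta(\theta)\|\le3\mathcal K\operatorname{diam}(K)(1+\|\theta\|)^{\tau_2}$. The inputs (3) therefore satisfy (8) with a constant independent of $M$ and of the data, and Proposition 2.2 applies. ∎

The next example is treated in [2, Corollary 2.5] for $r<(1+\sqrt{17})/2$ and square-summable learning rates. Neither restriction is needed.

**Corollary 2.4.** *Let $A\in\mathbb R^{d\times d}$ be invertible, let $\delta\ge0$, $r\ge2$, let $K\subseteq\mathbb R^d$ be compact, and let $\mathbb L(\theta,x)=\|A\theta-x\|^2+\delta\|\theta\|^r$. For any hyperparameters there is $c$ such that $\sup_n\|\Theta_n\|\le c(1+\|\Theta_0\|)$ for all batch sizes, data in $K$, and initial values.*

*Proof of Corollary 2.4.* If $\delta=0$ we may take $r=2$. Item 1 of Proposition 2.2 applies to $f=\mathbb L(\cdot,0)$ with $p=r-1$, $\tau_1=r-2$, $\tau_2=0$, and gives $f(\Theta_n)\le\max\{f(\Theta_0),C\}$. Moreover, $C^{-1}\|\theta\|^r\le f(\theta)\le C(1+\|\theta\|)^r$. ∎

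**Corollary 2.5.** *Let $\beta_1>0$, $a\in(0,1)$, $\gamma_n=\gamma n^{-a}$, and assume (5). Let $(\mathbb L,K)\in\mathcal C_d(\tau_1,\tau_2)$ with $\mathbb L$ defined and $C^2$ on the whole space. Let the data be i.i.d. in $K$, fix $\Theta_0\in\mathbb R^d$, and let $\vartheta$ minimize $\mathbb E[\mathbb L(\cdot,X_{1,1})]$. For each $p\ge1$ there is $c$ such that for all $M,n\in\mathbb N$,*
$$\big(\mathbb E[\|\Theta_n-\vartheta\|^p]\big)^{1/p}\le c\,(M^{-1}+\sqrt{\gamma_n}).\tag{10}$$

*Proof of Corollary 2.5.* By [3, Theorem 1.2], the estimate (10) holds for bounded i.i.d. data, a $C^2$ loss with strongly convex expectation, and $\gamma_n-\gamma_{n+1}=o(\gamma_n^2)$, provided that $p\in\mathbb N$ satisfies $\sum_n\gamma_n^p<\infty$, $\beta_2\ge1/p$, and $\|\Theta_n\|\le p$ almost surely for all $n$ and $M$. By Corollary 2.3 every large integer $p$ qualifies. Jensen's inequality covers smaller $p$. ∎

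For $d\ge4$, the last assertion of Theorem 1.1 shows that the condition on $\tau_1$ in Corollary 2.5 is sharp.

## 3 Divergence of Adam at and above the critical exponents

Subsection 3.1 studies periodic inputs and settles the case $\tau_2\ge1$. Subsection 3.2 constructs the valley, and Subsection 3.3 shows that the climbing motion in it is stable. Subsection 3.4 leads full-batch Adam from $m_0=v_0=0$ into this motion. The main result of the section is Proposition 3.6.

We index the coordinates and the unit vectors $e_i$ of $\mathbb R^3$ modulo $3$, and we write
$$\mathbf 1=(1,1,1),\qquad s(\theta)=\tfrac13\,\mathbf 1\cdot\theta,\qquad P\theta=\theta-s(\theta)\mathbf 1,\qquad b_n=3e_n-\mathbf 1,\qquad\langle x\rangle=\sqrt{1+\|x\|^2}.$$

### 3.1 Periodic inputs and linearly growing noise

For $j\in\{0,1,2\}$ let $p_j=\beta_1^j/(1+\beta_1+\beta_1^2)$ and $q_j=\beta_2^j/(1+\beta_2+\beta_2^2)$. For a non-zero 3-periodic real sequence $x=(x_n)_{n\in\mathbb Z}$ and $r\ge0$ put
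$$\mathsf M_n(x)=\sum_{j=0}^2p_jx_{n-j},\qquad\mathsf V_n(x)=\sum_{j=0}^2q_jx_{n-j}^2,\qquad\mathsf U_n(x,r)=\frac{\mathsf M_n(x)}{r+\sqrt{\mathsf V_n(x)}}.\tag{11}$$
The sequences $\mathsf M_n(x)$ and $\mathsf V_n(x)$ are the periodic solutions of the moment recursions in (2) with inputs $x$. For vector-valued sequences we apply (11) coordinatewise.

Let $x^*$ be the 3-periodic sequence with $(x_0^*,x_1^*,x_2^*)=(2,-1,-1)$, so that $b_{n,i}=x^*_{n-i}$. Each $\mathsf U_n$ is smooth near $(x^*,0)$.

**Lemma 3.1.** *Let $\omega_j=\mathsf U_j(x^*,0)$. Then*
$$\nu:=-\frac13\sum_{j=0}^2\omega_j>0\qquad\text{and}\qquad h:=\frac{d}{dt}\Big|_{t=0}\sum_{j=0}^2\mathsf U_j(x^*+t,0)>0.$$
*The 3-periodic sequence $\zeta$ determined by $\zeta_{j-1}-\zeta_j=\omega_j+\nu$ and $\zeta_0+\zeta_1+\zeta_2=0$ satisfies $\zeta_2>\max\{\zeta_0,\zeta_1\}$.*

*Proof of Lemma 3.1.* We have $\omega_j=(3p_j-1)/\sqrt{1+3q_j}$. The numerators sum to zero and satisfy $3p_0-1>0>3p_1-1\ge3p_2-1$. Also $q_0>q_1>q_2$. Hence
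$$\sum_j\omega_j<\sum_j\frac{3p_j-1}{\sqrt{1+3q_0}}=0\qquad\text{and}\qquad\omega_0>\omega_1>\omega_2.$$
It follows that $\zeta_2-\zeta_0=\omega_0+\nu>0$ and $\zeta_2-\zeta_1=-(\omega_2+\nu)>0$. Finally, the $j$-th summand of $h$ is
$$\frac{1+3q_j-(3p_j-1)(3q_j-1)}{(1+3q_j)^{3/2}}=\frac{3p_j(1-q_j)+6q_j(1-p_j)}{(1+3q_j)^{3/2}},$$
which is positive because $0<q_j<1$ and $0\le p_j\le1$. ∎

Define $z_n\in\mathbb R^3$ by $z_{n,i}=\zeta_{n-i}$. Then $Pz_n=z_n$, the strictly largest coordinate of $z_{n-1}$ has index $n$, and
$$\mathsf U_n(b,0)=z_{n-1}-z_n-\nu\mathbf 1.\tag{12}$$

**Proposition 3.2.** *If $T_n\to\infty$, there are $(\mathbb L,K)\in\mathcal C_3(0,1)$, data in $K$, and an initial value such that $\|\Theta_n\|\to\infty$ for every batch size.*

*Proof of Proposition 3.2.* Choose $c>0$ so small that $\nu_c=-\frac13\sum_j\mathsf U_j(x^*+c,0)>0$, and use the inputs $g_n=(1+T_n)(b_n+c\mathbf 1)$ in (2). The ratios $(1+T_{n-k})/(1+T_n)\in(0,1]$ tend to one for fixed $k$. Dominated convergence therefore gives $u_n-\mathsf U_n(b+c\mathbf 1,0)\to0$.

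The sequence $\mathsf U_n(b+c\mathbf 1,0)+\nu_c\mathbf 1$ is periodic with mean zero. Summation by parts yields $\Theta_{n-1}-\Theta_0=\nu_cT_n\mathbf 1+o(T_n)$, and the left side does not depend on $\Theta_0$. For $\Theta_0=R\mathbf 1$ with $R$ large, the pairs $(g_n,\Theta_{n-1})/(1+T_n)$ thus lie in a compact subset $Q$ of $\{(g,\theta):g\cdot\theta>0\}$.

On $Q$ the BFGS matrix
$$X(g,\theta)=\frac{gg^\top}{g\cdot\theta}+I-\frac{\theta\theta^\top}{\|\theta\|^2}$$
is continuous and positive definite, and $X(g,\theta)\theta=g$. It is unchanged when $g$ and $\theta$ are scaled by a common factor. Let $K$ be the convex hull of $X(Q)$, let $\mathbb L(\theta,x)=\frac12\theta\cdot x\theta$, and let $X_{n,j}=X(g_n,\Theta_{n-1})$. Then (4) holds with $\tau_1=0$ and $\tau_2=1$, and (3) reproduces the chosen inputs. ∎

### 3.2 A strongly convex function with a narrow valley

Let $Z$ be a random vector with a smooth even density supported in $[-1,1]^3$. For $\sigma>0$ and $y\in\mathbb R^3$ put
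$$\Xi(\sigma,y)=3\,\mathbb E\big[\max_i(y_i+\sigma Z_i)\big].\tag{13}$$
This function is smooth and jointly convex, and it has the following properties.

- By Jensen's inequality, $\Xi(\sigma,y)\ge3\max_iy_i=\Xi(0+,y)$. By convexity, $\Xi$ is therefore non-decreasing in $\sigma$.
- If $y_i\ge y_j+2\sigma$ for both $j\ne i$, then $\Xi(\sigma,y)=3y_i$.
- We have $|\partial_\sigma\Xi|\le3$, $\|\nabla_y\Xi\|\le3$, and $\|\nabla^2\Xi\|\le C/\sigma$.

For the last bound, write the first derivatives as integrals of the bounded function $\nabla\max$ against kernels $\sigma^{-3}\varphi((\cdot-y)/\sigma)$ with $\varphi\in C_c^\infty$, and differentiate the kernels.

Let $\rho$ be one of the functions
$$\rho(s)=\lambda\langle s\rangle\quad(\lambda\ge1),\qquad\qquad\rho(s)=\langle s\rangle(1+\ln\langle s\rangle).\tag{14}$$
For $\tau>1$ and $\Lambda,\sigma_0>0$ let $\sigma(s)=\sigma_0\rho(s)\langle s\rangle^{-\tau}$. With $s=s(\theta)$ and $y=P\theta$, define
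$$f(\theta)=\tfrac32s^2+\Lambda\langle y\rangle^3+\rho(s)\big[\Xi(\sigma(s),y)+\langle y\rangle\big].\tag{15}$$

**Lemma 3.3.** *Given $\tau$ and $\rho$, for every sufficiently large $\Lambda$ and every sufficiently small $\sigma_0$ there is $C$ such that*
$$\tfrac13I\le\nabla^2f(\theta)\le C\langle\theta\rangle^\tau I\qquad\text{for all }\theta\in\mathbb R^3.\tag{16}$$

*Proof of Lemma 3.3.* The function $\rho$ is convex, and $\rho^{(k)}=O(\rho\langle s\rangle^{-k})$ for $k=1,2$. Hence $\sigma^{(k)}=O(\sigma_0\langle s\rangle^{-k})$ for $k=0,1,2$. Also $|\rho'|=O(1+\ln\langle s\rangle)$. For small $\sigma_0$ and large $\Lambda$ we therefore have, on all of $\mathbb R$,
$$6|\rho'\sigma'|+3\rho|\sigma''|\le1\qquad\text{and}\qquad4(\Lambda^3\rho)^{1/4}\ge1+16(\rho')^2.$$

Write $\phi=\Xi+\langle y\rangle$. Then $\|\nabla_y\phi\|\le4$, and $\phi\ge0$ when $y=P\theta$. The second derivative of $f$ in the direction $\xi=\dot s\mathbf 1+\dot y$, where $\dot y=P\xi$, is
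$$\begin{aligned}&\big(3+\rho''\phi+(2\rho'\sigma'+\rho\sigma'')\partial_\sigma\Xi\big)\dot s^2+2\rho'\dot s\,\nabla_y\phi\cdot\dot y\\&\qquad+\rho\,\nabla^2\Xi[(\sigma'\dot s,\dot y)]+\big(\Lambda\nabla^2\langle y\rangle^3+\rho\nabla^2\langle y\rangle\big)[\dot y],\end{aligned}\tag{17}$$
with square brackets denoting quadratic forms. The first term is at least $2\dot s^2$. The second is at least $-\dot s^2-16(\rho')^2\|\dot y\|^2$. The third is non-negative. By the inequality of arithmetic and geometric means, the fourth is at least
$$\big(3\Lambda\langle y\rangle+\rho\langle y\rangle^{-3}\big)\|\dot y\|^2\ge4(\Lambda^3\rho)^{1/4}\|\dot y\|^2.$$
So (17) is at least $\dot s^2+\|\dot y\|^2\ge\|\xi\|^2/3$.

For the upper bound, note that $\sigma$, $\sigma'$, and $\rho''$ are bounded. Thus (17) is at most $C(\langle y\rangle+\rho+\rho/\sigma)\|\xi\|^2\le C'\langle\theta\rangle^\tau\|\xi\|^2$. ∎

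On the open set where $y_i>y_j+2\sigma(s)$ for both $j\neq i$, we have $\Xi=b_i\cdot\theta$ and hence
$$\nabla f(\theta)=s\mathbf 1+3\Lambda\langle y\rangle y+\rho(s)\Big(b_i+\frac y{\langle y\rangle}\Big)+\frac{\rho'(s)}3\big(3y_i+\langle y\rangle\big)\mathbf 1.$$
Put $c(s)=(s+\rho'(s)/3)/\rho(s)$. If in addition $\|y\|\le1$, it follows that
$$\Big\|\frac{\nabla f(\theta)}{\rho(s)}-\big(b_i+c(s)\mathbf 1+y\big)\Big\|\le\Big(\|y\|^2+5\,\frac{\Lambda+|\rho'(s)|}{\rho(s)}\Big)\|y\|.\tag{18}$$
As $s\to\infty$, we have $c(s)-s/\rho(s)\to0$ and $c'(s)\to0$.

### 3.3 Stability of the climbing motion

We call the learning rates *regular* if $\gamma_n\to0$ and $\gamma_n-\gamma_{n+1}=o(\gamma_n^2)$. This includes all learning rates in [2, Theorem 1.1], in particular $\gamma n^{-a}$ for $a\in(0,1)$. Regularity implies $1/\gamma_{n+1}-1/\gamma_n\to0$, hence $n\gamma_n\to\infty$ and $T_n\to\infty$.

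We say that $f$ has an *escape set* for given hyperparameters if there are $N\in\mathbb N$ and an open set $\mathcal T\subseteq(\mathbb R^3)^3$ with the following two properties.

- **(E1)** Some choice of $\Theta_0$ and of inputs $g_1,\dots,g_N$ leads to $(\Theta_N,m_N,v_N)\in\mathcal T$.
- **(E2)** If $(\Theta_N,m_N,v_N)\in\mathcal T$ and $g_n=\nabla f(\Theta_{n-1})$ for all $n>N$, then $s(\Theta_n)>\nu T_n/2$ for all $n\ge N$.

**Lemma 3.4.** *There is $\eta\in(0,1)$, depending only on $\beta_1$ and $\beta_2$, such that the function (15) has an escape set whenever the learning rates are regular and*
$$\lim_{s\to\infty}\frac s{\rho(s)}<\eta,\qquad\limsup_{n\to\infty}\ \frac1{\gamma_n}\sup_{s\ge\nu T_n/2}\sigma(s)<\eta.\tag{19}$$

*Proof of Lemma 3.4.* All constants in $O(\cdot)$ depend only on $\beta_1$ and $\beta_2$. We take $\delta>0$ small in terms of these constants, and then $\eta$ small compared with $\delta^2$. Let $\bar\beta=\max\{\beta_1,\beta_2\}$. Choose $N$ such that for all $n\ge N$ and $s\ge\nu T_n/2$,
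$$\begin{gathered}\max\Big\{\gamma_n,\ |c(s)|,\ |c'(s)|,\ \frac{\varepsilon+\Lambda+|\rho'(s)|}{\rho(s)}\Big\}\le\eta,\\ \max\{\sigma(s),\bar\beta^n\}\le\eta\gamma_n,\qquad\gamma_n-\gamma_{n+1}\le\eta\gamma_n^2.\end{gathered}\tag{20}$$
For $n\ge N$ put $s_n=s(\Theta_n)$, $\rho_n=\rho(s_n)$, and $w_n=P\Theta_n/\gamma_n-z_n$. Define a 3-periodic sequence $x^n=(x^n_k)_{k\in\mathbb Z}$ and a number $D_n$ by
$$x^n_k=b_k+c(s_n)\mathbf 1+\gamma_n(z_{k-1}+w_n),\qquad D_n=\Big\|\frac{m_n}{\rho_n}-\mathsf M_n(x^n)\Big\|+\Big\|\frac{v_n}{\rho_n^2}-\mathsf V_n(x^n)\Big\|.$$
We call the state *trapped at time $n$* if
$$s_n>\nu T_n/2,\qquad\|w_n\|<\delta,\qquad D_n<\delta^2\gamma_n.\tag{21}$$
Let $\mathcal T$ be the open set of states that are trapped at time $N$.

*Step 1: Property (E1).* Prescribe $\Theta_N=\nu T_N\mathbf 1+\gamma_Nz_N$, so that $w_N=0$. Take $g_k=\rho_Nx^N_k$ for $k\le N$, and set $\Theta_0=\Theta_N+\sum_{k\le N}\gamma_ku_k$. The moments differ from the periodic ones only through their initial values. Hence $D_N=O(\bar\beta^N)=O(\eta\gamma_N)$, and (21) holds at time $N$.

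*Step 2: One round.* Suppose that the state is trapped at time $n$ and that the later inputs are gradients of $f$. Note that $x^n=b+O(\eta)$. We show successively for $k=n+1,n+2,n+3$ that
$$g_k/\rho_n=x^n_k+O(\eta\gamma_n),\tag{22}$$
$$\|m_k/\rho_n-\mathsf M_k(x^n)\|+\|v_k/\rho_n^2-\mathsf V_k(x^n)\|\le\bar\beta D_n+O(\eta\gamma_n),\tag{23}$$
$$u_k=\mathsf U_k(x^n,\varepsilon/\rho_n)+O(\delta^2\gamma_n),\tag{24}$$
$$P\Theta_k=\gamma_n\big(z_k+w_n+O(\eta)\big),\qquad\nu\gamma_k/2\le s_k-s_{k-1}\le2\nu\gamma_k.\tag{25}$$

The first relation in (25) holds trivially for $k=n$. Assume (22)–(25) for the earlier steps of the round. Then $0\le s_{k-1}-s_n=O(\gamma_n)$, and (20) gives
$$\sigma(s_{k-1})\le\eta\gamma_n,\qquad\rho_{k-1}/\rho_n=1+O(\eta\gamma_n),\qquad c(s_{k-1})=c(s_n)+O(\eta\gamma_n).$$
Coordinate $k$ of $P\Theta_{k-1}$ exceeds the other two by at least $\gamma_n(\zeta_2-\max\{\zeta_0,\zeta_1\}-O(\delta))$. By Lemma 3.1 this is larger than $2\eta\gamma_n$. So (18) applies with $i=k$ and gives (22).

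Subtracting the recursions for $\mathsf M_k$ and $\mathsf V_k$ from the rescaled recursions in (2) gives (23). Since $\mathsf V_k(x^n)\ge1/2$ in every coordinate and $\bar\beta^k\le\eta\gamma_n$, we obtain (24). In particular, (12) yields $u_k=z_{k-1}-z_k-\nu\mathbf 1+O(\eta)$. Together with $\gamma_k=\gamma_n(1+O(\eta\gamma_n))$, this proves (25).

*Step 3: Contraction across the valley.* Let $\tilde x_j=x_j^*+c(s_n)+\gamma_n\zeta_{j-1}$ and
$$H(t)=\sum_{j=0}^2\mathsf U_j(\tilde x+t,\varepsilon/\rho_n).$$
Coordinate $i$ of $x_k^n$ equals $\tilde x_{k-i}+\gamma_nw_{n,i}$. A sum over a full period is invariant under time shifts, so (24) gives
$$\sum_{k=n+1}^{n+3}u_{k,i}=H(\gamma_nw_{n,i})+O(\delta^2\gamma_n),$$
with the same function $H$ for all three coordinates. Since $H'(t)=h+O(\eta)$ for $|t|\le\eta$,
$$\sum_{k=n+1}^{n+3}u_k=H(0)\mathbf 1+h\gamma_nw_n+O(\delta^2\gamma_n).$$
The projection $P$ annihilates $\mathbf 1$ and fixes $w_n$. Hence $P\Theta_{n+3}=P\Theta_n-h\gamma_n^2w_n+O(\delta^2\gamma_n^2)$. Dividing by $\gamma_{n+3}=\gamma_n(1+O(\eta\gamma_n))$ and using $z_{n+3}=z_n$, we find
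$$w_{n+3}=(1-h\gamma_n)w_n+O(\delta^2\gamma_n).$$
As $h>0$ and $\delta$ is small, this implies $\|w_{n+3}\|<\delta$.

*Step 4: Property (E2).* Steps 2 and 3 give $x^{n+3}=x^n+O(\eta\gamma_n)$ and $\rho_{n+3}/\rho_n=1+O(\eta\gamma_n)$. Thus (23) yields
$$D_{n+3}\le\bar\beta\delta^2\gamma_n+O(\eta\gamma_n)<\delta^2\gamma_{n+3}.$$
By (25), the inequality $s_k>\nu T_k/2$ holds at every step of the round. The state is therefore trapped at time $n+3$, and induction proves (E2). ∎

### 3.4 Reaching the escape set without data

The finitely many inputs in (E1) can be supplied by data. They can also be built into the objective, with a fourth coordinate acting as a clock.

**Lemma 3.5.** *Let $\tau>1$ and let $f\in C^\infty(\mathbb R^3,\mathbb R)$ satisfy (16). There are $C'$ and $F\in C^\infty(\mathbb R^4,\mathbb R)$ with $\frac1{12}I\le\nabla^2F\le C'\langle\cdot\rangle^\tau I$ and the following property. For all hyperparameters for which $f$ has an escape set, there is a non-empty open set of initial values from which full-batch Adam for $F$ satisfies $\|\Theta_n\|>\nu T_n/2$ for all large $n$.*

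*Proof of Lemma 3.5.* We write points of $\mathbb R^4$ as $(\theta,t)$ and the iterates as $(\theta_n,t_n)$.

*Step 1: Construction.* For $L\in\mathbb N$ and rational $\ell\in(0,L]$, let $\mathcal G_{L,\ell}$ be the set of smooth functions $G$ that vanish outside $[-L,L]^3\times[-\ell,1]$ and satisfy $\|\nabla_\theta^2G\|\le1/6$. Each of these countably many sets has a countable dense subset in the $C^1$ norm. List all these subsets in one sequence $G_j\in\mathcal G_{L_j,\ell_j}$, repeating every entry infinitely often. Let $H_j=\sup\|\nabla^2G_j\|$, put $r_0=0$, and choose
$$r_j\ge\max\big\{4r_{j-1},\ 4j\max_{i\le j}L_i,\ 12(1+H_j)^2\big\}.$$
Define
$$F(\theta,t)=f(\theta)+\langle t\rangle^3+\sum_{j=1}^\infty G_j(\theta,t-r_j).\tag{26}$$
The $j$-th summand is supported in the slab $|t-r_j|\le r_j/4$, and these slabs are disjoint. In the $j$-th slab the second derivative of $\langle t\rangle^3$ is at least $2r_j$. There the second derivative of $F$ in a direction $(\xi,\dot t)$ is at least
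$$\tfrac16\|\xi\|^2-2H_j\|\xi\||\dot t|+(2r_j-H_j)\dot t^2\ge\tfrac1{12}\|\xi\|^2+(2r_j-H_j-12H_j^2)\dot t^2\ge\tfrac1{12}(\|\xi\|^2+\dot t^2).$$
The upper bound on $\nabla^2F$ holds there because $H_j\le r_j\le2|t|$. Outside the slabs both bounds are immediate.

*Step 2: The first $N$ steps.* Fix hyperparameters with an escape set $\mathcal T$ at time $N$. Let $\bar\theta_0,\dots,\bar\theta_N$ and $\bar g_1,\dots,\bar g_N$ be the iterates and inputs from (E1). Choose a rational $\ell\in(T_{N-1},T_N)$ and a smooth $\psi:\mathbb R\to\mathbb R^3$ supported in $[-\ell,1]$ with
$$\psi(-T_{k-1})=\bar g_k-\nabla f(\bar\theta_{k-1})\qquad(1\le k\le N).$$
Let $\chi$ be smooth, supported in $[-1,1]^3$, and equal to one near the origin. Put $G(\theta,t)=\chi(\theta/L)\,\psi(t)\cdot\theta$. Its Hessian in $\theta$ is $O(1/L)$. For large $L$ we therefore have $G\in\mathcal G_{L,\ell}$ and
$$\nabla f(\bar\theta_{k-1})+\nabla_\theta G(\bar\theta_{k-1},-T_{k-1})=\bar g_k\qquad(1\le k\le N).$$

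Let $j\to\infty$ along a subsequence with $(L_j,\ell_j)=(L,\ell)$ and $G_j\to G$ in $C^1$, and start Adam at $(\bar\theta_0,r_j)$. For $n\le N$, Lemma 2.1 gives $|t_n-r_j|\le BT_N$. So the fourth coordinate of each of the first $N$ inputs is $3r_j^2(1+o(1))$. Hence $u_{n,4}\to1$ and $t_n-r_j\to-T_n$. By induction on $n\le N$, the first three coordinates of the $n$-th input tend to $\bar g_n$, and $\theta_n\to\bar\theta_n$.

For large $j$ in the subsequence, the state of the first three coordinates at time $N$ thus lies in $\mathcal T$. Moreover, $t_N<r_j-\ell$, and $|t_n-r_j|<r_j/4$ for all $n\le N$. By continuity these properties persist on an open neighborhood of the initial value.

*Step 3: The later steps.* Continue such a trajectory after time $N$ with the objective $F_0(\theta,t)=f(\theta)+\langle t\rangle^3$. By (E2), $s(\theta_n)>\nu T_n/2$ for all $n\ge N$. It suffices to show that for large $j$ these iterates avoid the supports of all summands of the series in (26). They then form the trajectory for $F$.

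The sequence $(t_n)$ is admissible in the sense of Proposition 2.2 for $\langle t\rangle^3$, with $p=2$, $\tau_1=1$, $\tau_2=0$, and with constants that are uniform along the subsequence. By item 1 there, for large $j$ and all $n\ge N$,
$$|t_n|\le\max\{t_N,R_*+B\gamma_1\}=t_N<r_j-\ell.$$
This excludes the summands with index at least $j$. If $t_n$ lies in a slab with index $i<j$, then $BT_n\ge t_0-t_n\ge r_j/4$. For $j>2B/\nu$ it follows that $s(\theta_n)>\nu r_j/(8B)>L_i$, so $\theta_n\notin[-L_i,L_i]^3$. This excludes the remaining summands. ∎

### 3.5 Counterexamples for strongly convex SOPs

**Proposition 3.6.** *Let $\tau>1$.*

1. *Fix hyperparameters with regular learning rates and $\liminf_n\gamma_nT_n^{\tau-1}>0$. Then some problem in $\mathcal C_3(\tau,0)$ has a trajectory with $\liminf_n\|\Theta_n\|/T_n>0$. For some smooth data-independent loss in $\mathcal C_4(\tau,0)$, the same holds on a non-empty open set of initial values.*
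2. *There is one smooth strongly convex $F$ on $\mathbb R^4$ with $\|\nabla^2F\|\le C\langle\cdot\rangle^\tau$ for which the last conclusion holds for all hyperparameters with regular learning rates and $\gamma_nT_n^{\tau-1}/\ln T_n\to\infty$.*

*Proof of Proposition 3.6.* For item 1 take $\rho(s)=\lambda\langle s\rangle$ with $\lambda>1/\eta$. For large $n$ and $s\ge\nu T_n/2$,
$$\sigma(s)\le\sigma_0\lambda(\nu T_n/2)^{1-\tau}\le C\sigma_0\gamma_n,$$
with $C$ independent of $\sigma_0$. So (16) and (19) hold for large $\Lambda$ and small $\sigma_0$, and $f$ has an escape set by Lemma 3.4.

Let $\bar\theta_k$ and $\bar g_k$ come from (E1), and let $\mathbb L(\theta,x)=f(\theta)+x\cdot\theta$. Use the data $X_{k,j}=\bar g_k-\nabla f(\bar\theta_{k-1})$ for $k\le N$ and $X_{k,j}=0$ for $k>N$, and let $K$ be a closed ball containing them. By (E2), the trajectory from $\bar\theta_0$ proves the first assertion. Lemma 3.5 gives the second.

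For item 2 take $\rho(s)=\langle s\rangle(1+\ln\langle s\rangle)$, fix $\Lambda$ and $\sigma_0$ as in Lemma 3.3, and let $F$ be given by Lemma 3.5. None of these choices involves the hyperparameters. For all hyperparameters considered, both limits in (19) are zero. Lemmas 3.4 and 3.5 therefore apply. ∎

Since Adam acts coordinatewise, the examples in Propositions 3.2 and 3.6 extend to higher dimensions by adding $\frac12\theta_i^2$ to the loss for each new coordinate.

*Proof of Theorems 1.1 and 1.3.* For $a<1$ we have $T_n\asymp n^{1-a}$, and hence
$$\gamma_n(1+T_n)^{\tau_1-1}\asymp n^{\tau_1(1-a)-1}.$$
For $a=1$ the left side tends to zero for every $\tau_1$. Corollary 2.3 thus shows that statement 3 implies statement 1, which in turn implies statement 2.

If $\tau_2\ge1$, statement 2 fails by Proposition 3.2. If $\tau_1(1-a)\ge1$, then $a<1$ and $\tau_1>1$. In that case item 1 of Proposition 3.6 disproves statement 2 and gives the last assertion of Theorem 1.1. Item 2 of Proposition 3.6 gives Theorem 1.3. ∎

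*Proof of Corollary 1.2.* Non-increasing square-summable learning rates satisfy $\gamma_nT_n\le\gamma_nT_k+\sum_{j>k}\gamma_j^2$ for $k\le n$. Hence $\gamma_n(1+T_n)\to0$, and Corollary 2.3 applies when $\tau_1\le2$ and $\tau_2<1$. For the converse, use Theorem 1.1 with $a=1-1/\tau_1>1/2$ if $\tau_1>2$, and with $a=1$ if $\tau_2\ge1$. ∎

## 4 Divergence of Adam from random initial values

When $\beta_1\le\beta_2$, Adam climbs the valley in whatever order it visits the walls. Lemma 4.1 establishes this by a telescoping argument of the type used by Zames and Falb [15]. Subsection 4.2 deduces Theorem 1.4. We keep the notation of Section 3.

### 4.1 The drift for an arbitrary order of the walls

**Lemma 4.1.** *Assume $\beta_1\le\beta_2$ and let $I_1,I_2,\ldots\in\{1,2,3\}$. Starting from $\mathbf p_0=\mathbf q_0=\frac13\mathbf 1$, put*
$$\mathbf p_n=\beta_1\mathbf p_{n-1}+(1-\beta_1)e_{I_n},\qquad\mathbf q_n=\beta_2\mathbf q_{n-1}+(1-\beta_2)e_{I_n},\qquad W_n=\sum_{i=1}^3\frac{3\mathbf p_{n,i}-1}{\sqrt{1+3\mathbf q_{n,i}}}.$$
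*Then, with $\mu=\frac3{32}(1-\beta_2)^2$ and a constant $C$ depending only on $\beta_1,\beta_2$,*
$$\sum_{k=1}^n\gamma_kW_k\le C\gamma_1-\mu T_n\qquad\text{for all }n.\tag{27}$$

*Proof of Lemma 4.1.* Let $\Psi(q)=2\sum_i\sqrt{1+3q_i}$, so that $\nabla^2\Psi\le-\frac9{16}I$ on $[0,1]^3$. With $\tilde{\mathbf q}_n=\mathbf q_n-\frac13\mathbf 1$ we have
$$W_n=(\mathbf p_n-\mathbf q_n)\cdot\nabla\Psi(\mathbf q_n)+\tilde{\mathbf q}_n\cdot\nabla\Psi(\mathbf q_n).$$

To bound the first term, let $\bar{\mathbf q}_0=\mathbf q_0$, $\bar{\mathbf q}_n=\beta_1\bar{\mathbf q}_{n-1}+(1-\beta_1)\mathbf q_n$, and $\lambda=(\beta_2-\beta_1)/(1-\beta_2)\ge0$. Then $\mathbf p_n-\mathbf q_n=\lambda(\mathbf q_n-\bar{\mathbf q}_{n-1})$ for $n\ge1$, because both sides solve the recursion $d_n=\beta_1d_{n-1}+\lambda(\mathbf q_n-\mathbf q_{n-1})$ with $d_0=0$. Using concavity twice, we get
$$(\mathbf p_n-\mathbf q_n)\cdot\nabla\Psi(\mathbf q_n)\le\lambda\big(\Psi(\mathbf q_n)-\Psi(\bar{\mathbf q}_{n-1})\big)\le\frac{\lambda}{1-\beta_1}\big(\Psi(\bar{\mathbf q}_n)-\Psi(\bar{\mathbf q}_{n-1})\big).$$
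The right side has bounded partial sums.

The second term is at most $-\frac9{16}\|\tilde{\mathbf q}_n\|^2$, because $\tilde{\mathbf q}_n\cdot\nabla\Psi(\frac13\mathbf 1)=0$. Moreover,
$$\tfrac23(1-\beta_2)^2=\|\tilde{\mathbf q}_n-\beta_2\tilde{\mathbf q}_{n-1}\|^2\le2\|\tilde{\mathbf q}_n\|^2+2\|\tilde{\mathbf q}_{n-1}\|^2,$$
so $\sum_{k\le n}\|\tilde{\mathbf q}_k\|^2\ge n(1-\beta_2)^2/6$. Hence $\sum_{k\le n}(W_k+\mu)\le C$ for all $n$. Summation by parts gives (27). ∎

### 4.2 Divergence with high probability

*Proof of Theorem 1.4.* We first analyze a non-smooth objective and then smooth it away from most trajectories. For $\kappa\in(0,1/3)$ let
$$\varphi_i(\theta)=b_i\cdot\theta+\kappa\langle s(\theta)\rangle,\qquad\varphi=\max_i\varphi_i,\qquad f_i(\theta)=\tfrac12\varphi_i(\theta)^2+\tfrac12\kappa^2\|\theta\|^2.$$
Since $3\max_i(P\theta)_i\ge\|P\theta\|$, we have $\varphi(\theta)\ge\|P\theta\|+\kappa\langle s(\theta)\rangle\ge\kappa\|\theta\|/2$. If $\theta_i$ is a largest coordinate of $\theta$, it follows that
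$$\|\nabla f_i(\theta)/\varphi(\theta)-b_i\|\le3\kappa.\tag{28}$$
Consider the auxiliary trajectory with $g_n=\nabla f_{I_n}(\Theta_{n-1})$, where $I_n\in\{1,2,3\}$ is the first index of a largest coordinate of $\Theta_{n-1}$. Write $s_n=s(\Theta_n)$. Constants below depend only on the hyperparameters.

*Step 1: Divergence from a half-space.* Suppose that $s_{n-1}\ge\kappa^{-2}$, so that $A:=\varphi(\Theta_{n-1})\ge1/\kappa$. The function $\varphi$ is Lipschitz and the steps are bounded. Hence (28) gives $g_{n-k}/A=b_{I_{n-k}}+O((1+k)\kappa)$ for $0\le k<n$. As $b_i^2=\mathbf 1+3e_i$, we obtain
$$m_n/A=3\mathbf p_n-\mathbf 1+O(\kappa),\qquad v_n/A^2=\mathbf 1+3\mathbf q_n+O(\kappa+\beta_2^n),\qquad\varepsilon/A=O(\kappa).$$
Therefore $\mathbf 1\cdot u_n=W_n+O(\kappa+\beta_2^n)$. (When $\kappa+\beta_2^n$ is not small, this holds because both sides are bounded.) Fix $\kappa$ sufficiently small. By Lemma 4.1 and induction on $n$, there is $C_0$ such that $s_0\ge\kappa^{-2}+C_0$ implies
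$$s_n\ge s_0-C_0+\mu T_n/4\qquad\text{for all }n.\tag{29}$$
After translating the coordinate system along $\mathbf 1$, we may assume that $s_0\ge\kappa^{-2}+C_0$ with probability at least $1-\delta/2$.

*Step 2: Ties have probability zero.* Fix indices $i_1,\dots,i_n$ and run (2) with $g_k=\nabla f_{i_k}(\Theta_{k-1})$. Let $\Theta_0$ range over the open convex cone on which coordinate $i_1$ is strictly largest. By (28), no coordinate of $g_1$ vanishes there. Since $\beta_2>0$, all coordinates of $v_1,\dots,v_n$ are positive, so $\Theta_n$ is a real analytic function of $\Theta_0$ on this cone.

The difference $\Theta_n-\Theta_0$ is bounded. For $i\ne j$, the function $\Theta_{n,i}-\Theta_{n,j}$ is therefore unbounded on the cone, and its zero set is a Lebesgue null set. There are countably many finite index sequences. Hence the gap $\Delta_n$ between the two largest coordinates of the auxiliary trajectory is almost surely positive for all $n\ge0$. Choose $\sigma_n\in(0,1]$ with $\mathbb P(\Delta_n\le2\sigma_n)\le2^{-n-2}\delta$.

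*Step 3: Smoothing.* Let $\chi:\mathbb R\to[0,\infty)$ be smooth, convex, and 1-Lipschitz, zero exactly on $(-\infty,0]$, and affine on $[1,\infty)$. Put
$$\sigma(s)=\sum_{k=1}^\infty\frac{\min\{\sigma_n:\mu T_n/4<k\}}{k\,2^k}\,\chi(k-s).$$
Each minimum is over a finite non-empty set. The function $\sigma$ is smooth, positive, convex, and Lipschitz, and $\sigma(s)\le\sigma_n$ whenever $s\ge\mu T_n/4$.

Because $\Xi$ is jointly convex and non-decreasing in its first argument, the function
$$\tilde\varphi(\theta)=\Xi\big(\sigma(s(\theta)),P\theta\big)+\kappa\langle s(\theta)\rangle$$
is convex. It is also smooth, positive, and Lipschitz. So $f(\theta)=\frac12\tilde\varphi(\theta)^2+\frac12\kappa^2\|\theta\|^2$ is smooth and strongly convex, and its gradient grows at most linearly.

With probability at least $1-\delta$, we have $s_0\ge\kappa^{-2}+C_0$ and $\Delta_n>2\sigma_n$ for all $n$. On this event (29) gives $\Delta_n>2\sigma(s_n)$, so $f=f_{I_{n+1}}$ near $\Theta_n$ for every $n$. The auxiliary trajectory is then the trajectory of full-batch Adam for $f$, and (29) yields $\liminf_n\|\Theta_n\|/T_n\ge\mu/4$. ∎
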